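\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ge}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A dimension-free modified log-Sobolev inequality]{A dimension-free modified log-Sobolev inequality for compact mean-field neuron networks with degenerate jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

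\keywords{modified log-Sobolev inequality, Galves--L\"ocherbach model, non-reversible Markov processes, entropy decay, concentration}
\subjclass[2020]{60K35, 60J27, 26D10}

\begin{abstract}
We consider the compact pure jump Galves--L\"ocherbach network with $N$ neurons, equal synaptic weights $h/N$, and a spiking intensity that is bounded above and away from zero. For every $h>0$ we prove that the invariant measure satisfies the modified log-Sobolev inequality with a constant independent of $N$. Equivalently, relative entropy decays at a rate independent of the size of the network. The interaction need not be weak, and the intensity need not be continuous or monotone. In contrast, the log-Sobolev constant, and the constant of the variant with $\Gamma(f,f)/f$ on the right hand side, have exact order $\log N$. We also obtain concentration inequalities for the invariant measure and for time averages.
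\end{abstract}

\maketitle

\section{Introduction}

In the neural networks of Galves and L\"ocherbach \cite{G-L}, a neuron spikes at a rate determined by its membrane potential. A spike resets that potential to zero and raises the potentials of the other neurons. These jumps are degenerate: they erase a coordinate and cannot in general be undone. The process is not reversible, and its invariant measure $\mu$ is in general not explicit.

Functional inequalities for the compact pure jump version of the model were first studied by Hodara and Papageorgiou \cite{H-P}, who obtained Poincar\'e type inequalities for the semigroup $P_t$ and a Poincar\'e inequality for $\mu$. Papageorgiou \cite{P} then considered the entropy inequality
\begin{equation}\label{local}
P_t\Big(f\log\frac{f}{P_tf}\Big)\le C(t)\,P_t\Big(\frac{\Gamma(f,f)}{f}\Big).
\end{equation}
The inequality obtained there has additional terms on the right, which are removed for equal weights and certain monotone functions of a single neuron. Its constant grows like $t^3$, so it gives no information on $\mu$. In both papers the constants come from the finiteness of the state space, and their dependence on the number $N$ of neurons is not controlled.

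For a particle system this dependence is the central question, and our aim is to determine it for the invariant measure of the network with equal weights $h/N$. For an intensity bounded above and away from zero, and any $h>0$, we prove
\[
\Ent_\mu(f)\le -C\,\mu(f\Ge\log f)
\]
for all positive functions of the whole network, where $\Ge$ is the generator and $C$ does not depend on $N$. For the stationary form of \eqref{local} we show that the best constant has order $\log N$. In particular, \eqref{local} cannot hold uniformly in both $t$ and $N$.

We first describe the network precisely.

\subsection{The model.}
There are $N\ge2$ neurons, with potentials in $[0,m]$. A neuron with potential $v$ spikes at rate $\phi(v)$. Its potential is then set to $0$, and every other potential increases by $w\in(0,m]$, unless this would take it above $m$, in which case it does not move. Nothing happens between spikes. This is the pure jump Markov process (PJMP) of \cite{H-P,P} with all weights equal to $w$. For $w=h/N$ it is a compact version of the mean-field network of \cite{DGLP,F-L} without gap junctions.

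Once every neuron has spiked, all potentials are multiples of $w$, so we measure them in units of $w$. Put
\[
K=\lfloor m/w\rfloor,\qquad \varphi(n)=\phi\big(w\min\{n,K\}\big)\quad(n\ge0).
\]
The process $(X_t)_{t\geq0}$ on $\{0,\dots,K\}^N$ has generator
\begin{equation}\label{gen}
\Ge f(x)=\sum_{j=1}^N\varphi(x^j)\big[f(\Delta_jx)-f(x)\big],\qquad
(\Delta_jx)^i=\begin{cases}0,&i=j,\\ \min\{x^i+1,K\},&i\ne j.\end{cases}
\end{equation}
We assume that, for some positive constants $\delta$, $M$ and $\Lambda$,
\begin{equation}\label{hyp}
\delta\le\varphi\le M,\qquad K\le\Lambda N .
\end{equation}
The second condition holds whenever the total weight $Nw$ is at least $m/\Lambda$. For $w=h/N$ one can take $\Lambda=m/h$. There is no upper bound on the strength of the interaction.

We write $R=M/\delta$. \emph{Throughout, $C$ and $c$ are positive constants that depend only on $R$ and $\Lambda$.} They may change from line to line.

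After $K$ spikes, the configuration is determined by the list of the neurons that emitted them. Hence there is a single recurrent class $D$. It consists of the configurations in which one coordinate is $0$ and no two coordinates share a value smaller than $K$. The invariant probability measure $\mu$ is unique, has support $D$, and is invariant under permutations of the coordinates.

\subsection{Main results.}
We write $\nu(f)$ for $\int f\,d\nu$, and $\Ent_\nu(f)=\nu(f\log f)-\nu(f)\log\nu(f)$. The carr\'e du champ and the Dirichlet form are
\[
\Gamma(f,f)(x)=\frac12\sum_{j=1}^N\varphi(x^j)\big[f(\Delta_jx)-f(x)\big]^2,\qquad \cE(f,g)=-\mu(f\Ge g).
\]
Our main result is the modified log-Sobolev inequality in the sense of \cite{B-T}.

\begin{theorem}\label{main}
For the PJMP \eqref{gen}--\eqref{hyp} and every $f:D\to(0,\infty)$,
\[
\Ent_\mu(f)\le\frac{C}{\delta}\,\cE(f,\log f).
\]
\end{theorem}

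It has the following dynamical form, where $H(\nu|\mu)=\Ent_\mu(d\nu/d\mu)$.

\begin{corollary}\label{decay}
For the PJMP \eqref{gen}--\eqref{hyp}, every probability measure $\nu$ on $D$ and every $t\ge0$,
\[
H(\nu P_t|\mu)\le e^{-c\delta t}H(\nu|\mu).
\]
\end{corollary}

The closest earlier indication that strong coupling does not slow this network down is due to Fournier and L\"ocherbach \cite[Proposition 9]{F-L}. They proved convergence to equilibrium in total variation for the limit equation, with unbounded potentials, no gap junctions, a convex increasing intensity and a class of smooth initial laws. Corollary \ref{decay} concerns the joint law of all the neurons of a finite network, and the initial law need not be chaotic or exchangeable.

The general methods known to us do not apply directly. Uniform log-Sobolev inequalities for mean-field systems, as in \cite{GLWZ,Mo}, start from a Gibbs formula for the invariant measure. Discrete criteria ask for weak dependence \cite{CMT}, for log-concavity properties \cite{CGM,AJKPV}, or for couplings of adjoint kernels \cite{CMS,C-S}. Here the dependence may be strong, and neither $\mu$ nor the adjoint dynamics is explicit.

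The next theorem shows that the choice of the right hand side in Theorem \ref{main} matters, and that Theorem \ref{main} has the optimal order in $N$.

\begin{theorem}\label{lsi}
For the PJMP \eqref{gen}--\eqref{hyp} and every $f:D\to(0,\infty)$,
\begin{equation}\label{lsiup}
\Ent_\mu(f)\le\frac{C\log N}{\delta}\,\mu\big(\Gamma(\sqrt f,\sqrt f)\big)\le\frac{C\log N}{\delta}\,\mu\Big(\frac{\Gamma(f,f)}f\Big).
\end{equation}
If moreover $K\ge2\sqrt N$ and $N\ge C$, there is a non-constant $f>0$ with
\begin{equation}\label{lsilow}
\Ent_\mu(f)\ge\frac{c\log N}{M}\,\mu\Big(\frac{\Gamma(f,f)}f\Big)\qquad\text{and}\qquad \Ent_\mu(f)\ge\frac cM\,\cE(f,\log f).
\end{equation}
\end{theorem}

When $w=h/N$, the condition $K\ge2\sqrt N$ holds for all large $N$. Letting $t\to\infty$ then shows that any constant valid in \eqref{local} for all $f$ satisfies $\liminf_{t\to\infty}C(t)\ge c\log N/M$.

Theorem \ref{main} gives dimension-free concentration for the invariant measure.

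\begin{proposition}\label{conc}
Consider the PJMP \eqref{gen}--\eqref{hyp}. Let $F:D\to\R$ satisfy $\sum_j(F\circ\Delta_j-F)^2\le v$ and $\max_j|F\circ\Delta_j-F|\le b$ on $D$. Then, for $r>0$,
\[
\mu\big(|F-\mu(F)|\ge r\big)\le2\exp\big(-c\min\{r^2/v,\ r/b\}\big).
\]
\end{proposition}

The estimates behind Theorems \ref{main} and \ref{lsi} also control empirical approximations, with an exponent proportional both to the observation time and to the number of neurons.

\begin{theorem}\label{emp}
Consider the PJMP \eqref{gen}--\eqref{hyp}. Let $F:D\to\R$ satisfy $|F(x)-F(y)|\le\#\{i:x^i\ne y^i\}$. For every initial law $\nu$ on $D$ and all $T,r>0$,
\[
\PP_\nu\Big(\Big|\frac1T\int_0^TF(X_t)\,dt-\mu(F)\Big|\ge Nr\Big)\le2\,\Big\|\frac{d\nu}{d\mu}\Big\|_{L^2(\mu)}e^{-c\delta NTr^2}.
\]
\end{theorem}

We do not treat unequal weights or the laws $P_t(x,\cdot)$ at a fixed time. Our constants deteriorate as $\Lambda\to\infty$, so unbounded potentials are not covered either.

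The paper is organized as follows. Section \ref{sec:tech} collects some tools. In Section \ref{sec:sym} we treat symmetric functions. We count time in spikes and describe the network by the set of last spike times. Deleting one element of this set changes its whole future by exactly one element, whatever the coupling strength. This lets us tensorize entropy over independent clocks. It also gives a sweeping out inequality between the networks with $N$ and $N-1$ neurons, which replaces the commutation relation of the semigroup method \cite{A-L,P}. In Section \ref{sec:lab} we bound the entropy carried by the labels of the neurons. Transpositions alone lose a factor $\log N$ here. We avoid the loss by using the potentials erased by the most recent spikes as vacant positions for the other neurons. The proofs of Theorems \ref{main} and \ref{lsi} and of Corollary \ref{decay} are completed in Sections \ref{sec:lsi} and \ref{sec:main}. Section \ref{sec:conc} contains the proofs of the concentration results.

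\section{Proof of the modified log-Sobolev inequality.}

\subsection{Technical results.}\label{sec:tech}
For $a,b>0$ let
\[
\Psi(a,b)=a\log\frac ab-a+b,\qquad \Upsilon(a,b)=(\sqrt a-\sqrt b)^2 .
\]
Both functions are jointly convex, and $\Upsilon(a,b)\le\Psi(a,b)\le(a-b)^2/b$. Since $\mu(\Ge f)=0$,
\begin{equation}\label{form}
\cE(f,\log f)=\sum_j\mu\big(\varphi(x^j)\,\Psi(f,f\circ\Delta_j)\big).
\end{equation}
We use the chain rule for entropy and the following known facts, in which $g$ and $\zeta$ are positive random variables. For the first two see \cite[Chapters 4 and 6]{BLM}.
\begin{itemize}
\item[(E1)] If $\zeta$ is $\cG$-measurable, then $\Ent(g|\cG)\le\E[\Psi(g,\zeta)|\cG]$, with equality for $\zeta=\E[g|\cG]$. For arbitrary $\zeta$, one has $\Ent(g|\cG)\ge\E\big[g\log(\zeta/\E[\zeta|\cG])\,\big|\,\cG\big]$.
\item[(E2)] If $g$ is a function of finitely many independent variables $\xi_a$, and $\zeta_a$ is a function of $(\xi_b)_{b\ne a}$, then $\Ent(g)\le\sum_a\E\Psi(g,\zeta_a)$.
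\item[(E3)] If all atoms of a finite probability space have mass at least $p$, then $\Ent(g)\le(2+\log(1/p))\Var(\sqrt g)$. This follows from \cite[Corollary A.4]{D-SC}.
\item[(E4)] (Bristiel and Caputo \cite[Theorem 1.9]{B-C}.) If $g$ is a function of a uniform permutation $\rho$ of $n$ points and $2\le\ell\le n$, then
\[
\Ent(g)\le\frac{\log n!}{\log\ell!}\binom n\ell^{-1}\sum_{|B|=\ell}\E\Ent\big(g\,\big|\,\rho(i),\,i\notin B\big).
\]
\end{itemize}

Let $\overline\varphi(x)=\sum_j\varphi(x^j)$. The jump chain moves from $x$ to $\Delta_jx$ with probability $\varphi(x^j)/\overline\varphi(x)\in[1/(RN),R/N]$. It is irreducible on $D$, and aperiodic because $\Delta_1$ fixes $(0,K,\dots,K)$. Its invariant law is $\pi=\overline\varphi\mu/\mu(\overline\varphi)$, which is exchangeable and satisfies $R^{-1}\le\pi/\mu\le R$. Let $(Z_k)_{k\in\Z}$ be the stationary jump chain and let $I_k$ be the neuron that spikes at step $k$, so that $Z_k=\Delta_{I_k}Z_{k-1}$. Define
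\[
\cI(f)=\sum_j\pi\big(\Psi(f,f\circ\Delta_j)\big),\qquad \cH(f)=\sum_j\pi\big(\Upsilon(f,f\circ\Delta_j)\big).
\]
Then $\cH\le\cI$, and by (E1) and \eqref{form},
\begin{equation}\label{transfer}
\Ent_\mu(f)\le R\Ent_\pi(f),\quad \cI(f)\le\frac R\delta\,\cE(f,\log f),\quad \cH(f)\le\frac{2R}\delta\,\mu\big(\Gamma(\sqrt f,\sqrt f)\big).
\end{equation}
It therefore suffices to work with $\pi$. Our first lemma bounds the spiking probabilities from below when time is read backwards.

\begin{lemma}\label{back}
Let $\gamma=R^{-3}e^{-2R\Lambda}$. For all $s<t$ and every neuron $i$,
\[
\PP(I_s=i\,|\,I_{s+1},\dots,I_t)\ge\gamma/N .
\]
\end{lemma}

\begin{proof}
Condition on $Z_{s-1}$ and compare two lists of spikes $(I_s,\dots,I_t)$ that differ only in their first entries, $i$ and $j$. The probability of each list is a product of factors $\varphi/\overline\varphi$. The two trajectories differ only in the coordinates $i$ and $j$, and they coincide from step $s+K$ on. At most three numerators differ: the first one, and those of the next spikes of $i$ and of $j$. At most $K$ denominators differ, each by a factor at most $1+2R/N$. The ratio of the two probabilities is thus at most $R^3(1+2R/N)^K\le1/\gamma$. Sum over $j$ and average over $Z_{s-1}$.
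\end{proof}

The second lemma is an approximate tensorization of entropy for injections into a large set.

\begin{lemma}\label{inj}
Let $\rho$ be a uniform injection of $\{1,\dots,\ell\}$ into a set with $q\ge13\ell$ elements. For every positive function $g$ of $\rho$,
\[
\Ent(g)\le2\sum_{i=1}^\ell d_i,\qquad\text{where } d_i=\E\Ent\big(g\,\big|\,\rho(j),\,j\ne i\big).
\]
\end{lemma}

\begin{proof}
Assume $\E g=1$. Put $g_i(a)=\E[g|\rho(i)=a]$ and
\[
\eta_i=\E\big[g\log g_i(\rho(i))\big]=\frac1q\sum_a\Psi(g_i(a),1).
\]
Given the other values, $\rho(i)$ is uniform on the $q-\ell+1$ unused points, so
\[
\zeta_i:=\E\big[g_i(\rho(i))\,\big|\,\rho(j),\,j\ne i\big]=1+\frac1{q-\ell+1}\sum_{j\ne i}\big(1-g_i(\rho(j))\big).
\]
The second part of (E1) and $\log\zeta_i\le\zeta_i-1$ give
\[
\eta_i\le d_i+\E[g\log\zeta_i]\le d_i+\frac1{q-\ell+1}\sum_{j\ne i}\frac1q\sum_a\big(1-g_i(a)\big)\big(g_j(a)-1\big).
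\]
We claim that $(1-s)(t-1)\le3\Psi(s,1)+3\Psi(t,1)$ for $s,t>0$. It suffices to consider $s\le1\le t$. With $\alpha=1-\sqrt s$ and $\beta=\sqrt t-1$, the left side is at most $\min\{2\alpha,1\}(2\beta+\beta^2)\le4\alpha\beta+\beta^2\le3(\alpha^2+\beta^2)$, which proves the claim. Since $6(\ell-1)/(q-\ell+1)\le1/2$, summing over $i$ yields $\sum_i\eta_i\le2\sum_id_i$.

We conclude by induction on $\ell$, the case $\ell=1$ being trivial. Given $\rho(i)$, the other values form a uniform injection of $\ell-1$ points into $q-1\ge13(\ell-1)$ points. The chain rule gives $\Ent(g)\le\eta_i+2\sum_{j\ne i}d_j$. Average over $i$.
\end{proof}

\subsection{Modified log-Sobolev inequality for symmetric functions.}\label{sec:sym}
Let $A_k$ be the set of the last spike times of the $N$ neurons up to step $k$. It belongs to the family $\mathcal A_k$ of $N$-element subsets of $\Z$ with maximum $k$. For $A\in\mathcal A_k$, let $[A]_k\in D$ be the configuration with coordinates $\min\{k-a,K\}$, $a\in A$, in any order. Thus $Z_k=[A_k]_k$ up to order.

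For any finite non-empty set $A$ of integers not exceeding $k$, and $b\in A$, write
\[
A-b=A\setminus\{b\},\qquad A^b=(A-b)\cup\{k+1\},\qquad p^A(b)=\frac{\varphi(k-b)}{\sum_{a\in A}\varphi(k-a)} .
\]
The value of $k$ will be clear from the context. Given the past up to step $k$, we have $A_{k+1}=(A_k)^b$ with probability $p^{A_k}(b)$. Note that $p^{A-a}(b)\le R/(N-1)$ when $|A|=N$.

Let $f>0$ be a symmetric function on $D$ and let $\varepsilon=1/(RN)$. For $k\le0$ we define functions $F_k$ on $\mathcal A_k$, and functions $G_k$ on the $(N-1)$-element sets $Y$ of integers not exceeding $k$. The terminal values are
\[
F_0(A)=f([A]_0),\qquad G_0(Y)=f([Y\cup\{1\}]_1),
\]
and for $k<0$,
\begin{equation}\label{rec}
\begin{aligned}
F_k(A)&=\sum_{b\in A}p^A(b)F_{k+1}(A^b),\\
G_k(Y)&=(1-\varepsilon)\sum_{b\in Y}p^Y(b)G_{k+1}(Y^b)+\varepsilon F_{k+1}(Y\cup\{k+1\}).
\end{aligned}
\end{equation}
So $G_k$ follows a network with $N-1$ neurons that recovers its missing neuron with probability $\varepsilon$ at each step. The martingale $F_k(A_k)=\E[f(Z_0)|I_s,\,s\le k]$ converges uniformly to $\pi(f)$ as $k\to-\infty$.

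For $\Phi\in\{\Psi,\Upsilon\}$ put
\[
\psi_k(A,a)=\Phi\big(F_k(A),G_k(A-a)\big),\qquad J_k^\Phi=\E\sum_{a\in A_k}\psi_k(A_k,a).
\]
If $a\in A_0$ is the last spike time of neuron $j$, then $G_0(A_0-a)=f(\Delta_jZ_0)$. Hence $J_0^\Psi=\cI(f)$ and $J_0^\Upsilon=\cH(f)$.

We first bound the entropy produced in $N-1$ steps. The proof uses the classical representation of weighted sampling by exponential clocks, and an observation familiar from serial dictatorship: removing one object changes the set of unallocated objects by one element.

\begin{lemma}\label{block}
For $t\le0$ and $s=t-(N-1)$,
\[
\E\Ent\big(F_t(A_t)\,\big|\,A_s\big)\le e^RJ_t^\Psi .
\]
\end{lemma}

\begin{proof}
Fix $A_s$ and let $\mathcal P=A_s\cup\{s+1,\dots,t\}$. Attach to each $a\in\mathcal P$ a vector $\xi_a=(\xi_{a,k})_{s\le k<t}$, all entries being independent standard exponential variables. At step $k$, order the elements of $A_k$ by increasing value of $\xi_{a,k}/\varphi(k-a)$. Let $b_k$ be the first and $b_k'$ the second, and set $A_{k+1}=(A_k)^{b_k}$. Given the earlier steps, $(b_k,b_k')=(b,b')$ with probability $p^{A_k}(b)\,p^{A_k-b}(b')$. Therefore $(A_k)$ has the correct law. Moreover, given the whole path $(A_k)_{s\le k\le t}$, the $b_k'$ are independent, with laws $p^{A_k-b_k}$.

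For $a\in\mathcal P$, run the same algorithm with $a$ omitted. That is, delete $a$ from $A_s$ if $a\le s$, and do not insert it at time $a$ otherwise. The resulting sets $Y_k^{(a)}$ do not depend on $\xi_a$. We claim that, for $k\ge\max\{a,s\}$,
\[
Y_k^{(a)}=A_k-e_k(a)\quad\text{for some }e_k(a)\in A_k .
\]
Initially $e_k(a)=a$. If $e_k(a)\ne b_k$, both algorithms remove $b_k$, and $e_{k+1}(a)=e_k(a)$. If $e_k(a)=b_k$, the modified algorithm removes $b_k'$, and $e_{k+1}(a)=b_k'$. This proves the claim.

For $b\in A_k$, let $n_k(b)$ be the conditional expectation, given the path, of the number of $a\in\mathcal P$ with $a\le k$ and $e_k(a)=b$. By (E2),
\[
\Ent\big(F_t(A_t)\big)\le\sum_{a\in\mathcal P}\E\Psi\big(F_t(A_t),G_t(Y_t^{(a)})\big)=\E\sum_{b\in A_t}n_t(b)\,\Psi\big(F_t(A_t),G_t(A_t-b)\big).
\]
Now $n_s\equiv1$, $n_{k+1}(k+1)=1$, and
\[
n_{k+1}(b)=n_k(b)+n_k(b_k)\,p^{A_k-b_k}(b)\qquad(b\in A_k-b_k).
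\]
Hence $n_t\le(1+R/(N-1))^{N-1}\le e^R$. Finally, average over $A_s$.
\end{proof}

The next lemma is the sweeping out inequality.

\begin{lemma}\label{sweep}
For $\Phi\in\{\Psi,\Upsilon\}$ and $n\ge0$, we have $J_{-n}^\Phi\le Ce^{-cn/N}J_0^\Phi$.
\end{lemma}

\begin{proof}
Let $a\in A\in\mathcal A_k$. For $b\in A-a$ put $r(b)=(p^A(a)-\varepsilon)\,p^{A-a}(b)\ge0$. Then $p^A(b)+r(b)=(1-\varepsilon)p^{A-a}(b)$. Since $(A-a)^b=A^b-a=A^a-b$, we can write \eqref{rec} as
\begin{equation}\label{pair}
\begin{aligned}
F_k(A)&=\sum_{b\ne a}p^A(b)F_{k+1}(A^b)+\sum_{b\ne a}r(b)F_{k+1}(A^a)+\varepsilon F_{k+1}(A^a),\\
G_k(A-a)&=\sum_{b\ne a}p^A(b)G_{k+1}(A^b-a)+\sum_{b\ne a}r(b)G_{k+1}(A^a-b)+\varepsilon F_{k+1}(A^a).
\end{aligned}
\end{equation}
These are convex combinations with the same weights. Put $\theta=1-R^{-2}<1$, so that $p^A(a)-\varepsilon\le\theta p^A(a)$. As $\Phi$ is convex, non-negative and zero on the diagonal,
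\begin{equation}\label{step}
\psi_k(A,a)\le\sum_{b\ne a}p^A(b)\,\psi_{k+1}(A^b,a)+\theta\,p^A(a)\sum_{b\ne a}p^{A-a}(b)\,\psi_{k+1}(A^a,b).
\end{equation}

To iterate \eqref{step}, place one token on each neuron at time $-n$. Given the entire spike sequence, the tokens move as follows. A token stays on its neuron until that neuron spikes. It then hops to one of the other neurons, chosen with probability proportional to its rate just before the spike. Let $m_l(i)$ be the conditional expectation, given the spike sequence, of the number of tokens that are on neuron $i$ at time $0$ and have made exactly $l$ hops. Iterating \eqref{step} gives
\begin{equation}\label{tokens}
J_{-n}^\Phi\le\sum_{i=1}^N\E\Big[\sum_{l\ge0}\theta^l\,\E[m_l(i)|Z_0]\;\Phi\big(f(Z_0),f(\Delta_iZ_0)\big)\Big].
\end{equation}

We bound $m_l(i)$ in two ways. There are $N$ tokens, and the $l$-th hop of each lands on $i$ with probability at most $R/(N-1)\le2R/N$. Since also $m_0(i)\le1$,
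\begin{equation}\label{first}
m_l(i)\le2R\qquad(l\ge0).
\end{equation}

For the second bound, fix hop times $-n<s_1<\dots<s_l\le0$. Given the spikes, at most one token path has these hop times and ends at $i$, because just before time $s_q$ the token must be on $I_{s_q}$. This path has probability at most $(2R/N)^l$. It is possible only if, at every other time $s\in(-n,0]$, the neuron $I_s$ differs from the one carrying the token. The latter is $I_{s_q}$ for the first $s_q>s$, or $i$ if there is none, so it is determined by $I_{s+1},\dots,I_0$.

Condition on $I_{-K+1},\dots,I_0$, which determine $Z_0$, and reveal the earlier spikes backwards. At least $n-K-l$ of the above constraints remain, and Lemma \ref{back} gives
\[
\E[m_l(i)|Z_0]\le\binom nl\Big(\frac{2R}N\Big)^l\Big(1-\frac\gamma N\Big)^{n-K-l}.
\]
With $z=\gamma/(4R)$, the binomial theorem yields
\begin{equation}\label{second}
z^l\,\E[m_l(i)|Z_0]\le\Big(1-\frac\gamma N\Big)^{-K}\Big(1-\frac\gamma{2N}\Big)^n\le e^{2\Lambda}e^{-\gamma n/(2N)} .
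\end{equation}
Choose $\beta\in(0,1)$, depending only on $R$ and $\Lambda$, with $\theta z^{-\beta}<1$. The geometric mean of \eqref{first} and \eqref{second} with weights $1-\beta$ and $\beta$ gives
\[
\E[m_l(i)|Z_0]\le Cz^{-\beta l}e^{-\beta\gamma n/(2N)} .
\]
Insert this in \eqref{tokens} and sum over $l$.
\end{proof}

Combining the two lemmas, we obtain the inequalities for symmetric functions.

\begin{proposition}\label{sym}
For every symmetric $f>0$,
\[
\Ent_\pi(f)\le C\,\cI(f)\qquad\text{and}\qquad\Ent_\pi(f)\le C\log N\;\cH(f).
\]
Moreover, for $k\le0$,
\begin{equation}\label{hell}
\E\Var\big(\sqrt{F_k(A_k)}\,\big|\,A_{k-1}\big)\le\frac CN\,e^{-c|k|/N}\,\cH(f).
\end{equation}
\end{proposition}

\begin{proof}
Let $t_q=-q(N-1)$. By the chain rule and Lemmas \ref{block} and \ref{sweep},
\[
\Ent_\pi(f)=\sum_{q\ge0}\E\Ent\big(F_{t_q}(A_{t_q})\,\big|\,A_{t_{q+1}}\big)\le e^R\sum_{q\ge0}J_{t_q}^\Psi\le C\,\cI(f).
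\]
Given $A_{k-1}=A$, the variance in \eqref{hell} equals
\[
\frac12\sum_{a\ne b}p^A(a)p^A(b)\,\Upsilon\big(F_k(A^a),F_k(A^b)\big)\le2\sum_{a\ne b}p^A(a)p^A(b)\,\Upsilon\big(F_k(A^b),G_k(A^b-a)\big),
\]
because $A^b-a=A^a-b$. Its expectation is at most $(2R/N)J_k^\Upsilon$, and Lemma \ref{sweep} gives \eqref{hell}. The remaining inequality follows from the chain rule over single steps, (E3) with $p=1/(RN)$, and \eqref{hell}.
\end{proof}

\subsection{The entropy of the labels.}\label{sec:lab}
Now let $f>0$ be arbitrary and put $u=\sqrt f$. For a set $B$ of neurons, let $f_B$ be the average of $f$ over all permutations of the coordinates in $B$. Write $\bar f=f_{\{1,\dots,N\}}$. The chain rule, convexity and the exchangeability of $\pi$ give
\begin{equation}\label{split}
\Ent_\pi(f)=\Ent_\pi(\bar f)+\pi\big(\Psi(f,\bar f)\big),\qquad\cI(\bar f)\le\cI(f),\qquad\cH(\bar f)\le\cH(f).
\end{equation}
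It remains to bound $\pi(\Psi(f,\bar f))$.

Order the neurons at time $0$ by their last spike, the most recent first, and let $\sigma(r)$ be the neuron of rank $r$. Let $\cU$ be the $\sigma$-field generated by $(\sigma^{-1}(I_k))_{k\in\Z}$. The law of the spike sequence is invariant under relabelling of the neurons. Hence $\sigma$ is a uniform permutation independent of $\cU$, and $\E[f(Z_0)|\cU]=\bar f(Z_0)$.

Let $\tau_{ij}$ exchange the coordinates $i$ and $j$, and set
\[
v_i(x)=\frac1N\sum_j\big(u(x)-u(\tau_{ij}x)\big)^2,\qquad V_r=\E\,v_{\sigma(r)}(Z_0).
\]

\begin{lemma}\label{transp}
We have $\sum_{r=1}^NV_r\le16R^3\,\cH(f)$. If $N\ge C$ and $r\le N^{1/3}$, then $V_r\le CN^{-1/3}\cH(f)$.
\end{lemma}

\begin{proof}
By stationarity and Minkowski's inequality,
\begin{equation}\label{nstep}
\E\big(u(Z_n)-u(Z_0)\big)^2\le n^2\,\E\big(u(Z_1)-u(Z_0)\big)^2\le\frac{Rn^2}N\,\cH(f).
\end{equation}
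For $i\ne j$ we have $\Delta_j\Delta_i\tau_{ij}=\Delta_j\Delta_i$, so $\pi((u-u\circ\tau_{ij})^2)\le4\pi((u-u\circ\Delta_j\Delta_i)^2)$. Given $Z_0$, each value of $(I_1,I_2)$ has probability at least $(RN)^{-2}$. Therefore
\[
\sum_rV_r=\sum_i\pi(v_i)\le\frac4N(RN)^2\,\E\big(u(Z_2)-u(Z_0)\big)^2\le16R^3\,\cH(f).
\]

Now let $1\le r,n\le N^{1/3}$. Let $E$ be the event that $I_1,\dots,I_n$ are distinct and avoid $\sigma(1),\dots,\sigma(r)$. Given the past up to time $0$, it has probability at least $1-Rn(r+n)/N$, which is at least $1/2$ for $N\ge C$. On $E$, the neuron $\sigma(r)$ has rank $r+n$ at time $n$. For a fixed $s$ and $\tau=\tau_{\sigma(r)\sigma(s)}$, the pair $(\tau Z_0,\tau Z_n)$ has the law of $(Z_0,Z_n)$, since $\sigma$ is uniform and independent of $\cU$. Also,
\[
\big(u(Z_0)-u(\tau Z_0)\big)^2\le3\big(u(Z_n)-u(\tau Z_n)\big)^2+3\big(u(Z_0)-u(Z_n)\big)^2+3\big(u(\tau Z_0)-u(\tau Z_n)\big)^2 .
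\]
Multiply by $\one_E$, average over $s$ and take expectations. By stationarity and \eqref{nstep},
\[
\tfrac12V_r\le3V_{r+n}+\frac{6Rn^2}N\,\cH(f).
\]
Average over $1\le n\le N^{1/3}$ and use the first assertion.
\end{proof}

Put
\[
L=\lfloor N^{1/4}\rfloor,\qquad\ell=\lfloor N^{1/5}\rfloor,\qquad S=\{\sigma(1),\dots,\sigma(L)\}.
\]
The neurons of $S$ have spiked most recently, and $Z_0$ does not record their earlier potentials. In the next lemma we use these potentials as vacant positions for a block of $\ell$ other neurons. The marking step splits a weight into a constant part and a remainder, in the spirit of the Kalikow decomposition used in \cite{G-L}.

\begin{lemma}\label{vacant}
If $N\ge C$, then for every fixed set $B$ of $\ell$ neurons,
\[
\E\big[\one_{\{B\cap S=\emptyset\}}\Psi(f,f_B)(Z_0)\big]\le4e^2\sum_{i\in B}\E\big[\one_{\{B\cap S=\emptyset\}}\Psi(f,f\circ\Delta_i)(Z_0)\big].
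\]
\end{lemma}

\begin{proof}
Let $n$ be the smallest integer such that $(I_{-n+1},\dots,I_0)$ contains $L$ distinct neurons. These neurons form $S$. We condition on the value $(i_1,\dots,i_n)$ of this list, assume that it avoids $B$, and prove the inequality for the conditional law. If $n\ge K$, all coordinates of $Z_0$ in $B$ equal $K$ and the left side vanishes. So let $n<K$.

\emph{Step 1: the law of the potentials at time $-n$.} The conditional probability of $Z_{-n}=y$ is proportional to $\pi(y)$ times the probability that the chain started at $y$ produces the list. Let $U=B\cup S$. Condition further on the orbit of $Z_{-n}$ under permutations of the coordinates in $U$, and fix a point $y$ of this orbit. We can write $Z_{-n}^j=y^{\rho(j)}$ for $j\in U$, where $\rho$ is a random permutation of $U$. If several permutations fit, we choose one of them uniformly. By exchangeability, the law of $\rho$ is proportional to the probability of the list.

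The coordinates of $Z_0$ outside $B$ do not depend on $\rho$, while $Z_0^i=\min\{y^{\rho(i)}+n,K\}$ for $i\in B$. Thus $f(Z_0)$ is a function of the restriction $\rho|_B$. For $i\in B$, $f(\Delta_iZ_0)$ is a function of $\rho|_{B\setminus\{i\}}$.

For $j\in S$ let $t_j$ be the first index with $i_{t_j}=j$. In the probability of the list, the numerators that depend on $\rho$ are $\varphi(y^{\rho(j)}+t_j-1)$, $j\in S$. The denominator at step $s$ is $Q_s(1-d_s)$, where
\[
d_s=\frac1{Q_s}\sum_{j\in S:\ t_j<s}\varphi(y^{\rho(j)}+s-1).
\]
Here $Q_s$ is $\sum_{j=1}^N\varphi(y^j+s-1)$ plus the current rates of the neurons $j\in S$ with $t_j<s$. Those rates are determined by the list. So $Q_s$ does not depend on $\rho$, and $Q_s\ge N\delta$.

For $N\ge C$ we have $d_s\le RL/N\le1/2$, and
\[
0\le\sum_{s=1}^n\big(-\log(1-d_s)-d_s\big)\le\sum_{s=1}^nd_s^2\le\frac{\Lambda R^2L^2}N\le1 .
\]
Hence the law of $\rho$ has density in $[e^{-1},e]$ with respect to the probability measure
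\[
\tilde\PP(\rho)\propto\prod_{j\in S}\omega_j(\rho(j)),\qquad
\omega_j(a)=\frac{\varphi(y^a+t_j-1)}\delta\exp\Big(\sum_{t_j<s\le n}\frac{\varphi(y^a+s-1)}{Q_s}\Big).
\]
Note that $1\le\omega_j(a)\le Re^{R\Lambda}$. Since $\Psi\ge0$, it is enough to prove the inequality under $\tilde\PP$ with the constant $4$.

\emph{Step 2: marking.} Given $\rho$, mark each $j\in S$ independently with probability $1/\omega_j(\rho(j))$, and let $S'$ be the marked set. Since $\ell/L\to0$, for $N\ge C$ the event $E=\{|S'|\ge12\ell\}$ has conditional probability at least $1/2$ for every $\rho$.

Under $\tilde\PP$, the probability of $(\rho,S')$ is proportional to $\prod_{j\in S\setminus S'}(\omega_j(\rho(j))-1)$. Let $\cG$ be generated by $S'$ and $\rho|_{S\setminus S'}$. Given $\cG$, the restriction of $\rho$ to $B\cup S'$ is therefore a uniform bijection onto the remaining points. So $\rho|_B$ is a uniform injection into a set of size $\ell+|S'|$, and $f_B(Z_0)=\tilde\E[f(Z_0)|\cG,\rho(B)]$. On $E$, Lemma \ref{inj} and (E1) give
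\[
\tilde\E\big[\Psi(f,f_B)(Z_0)\,\big|\,\cG\big]\le\Ent_{\tilde\PP}\big(f(Z_0)\,\big|\,\cG\big)\le2\sum_{i\in B}\tilde\E\big[\Psi(f,f\circ\Delta_i)(Z_0)\,\big|\,\cG\big].
\]
Since $E\in\cG$ and $\tilde\E\,\Psi(f,f_B)(Z_0)\le2\,\tilde\E[\one_E\Psi(f,f_B)(Z_0)]$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{lsi}.}\label{sec:lsi}
Given $\cU$, apply (E4) to $\sigma^{-1}$ with blocks of size two, and then (E3) with $p=1/2$. By Lemma \ref{transp},
\[
\pi\big(\Psi(f,\bar f)\big)\le\frac{C\log N!}{N(N-1)}\sum_{i\ne j}\pi\big((u-u\circ\tau_{ij})^2\big)\le C\log N\;\cH(f).
\]
With \eqref{split} and Proposition \ref{sym}, this gives
\begin{equation}\label{lsipi}
\Ent_\pi(f)\le C\log N\;\cH(f).
\end{equation}
The first inequality in \eqref{lsiup} follows from \eqref{transfer}, and the second from $\Upsilon(a,b)\le(a-b)^2/a$.

For the lower bounds let $k=\lfloor\sqrt N\rfloor$, so that $2k\le K$, and take
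\[
f(x)=g(x^1),\qquad g(n)=1+\frac{b(n)^2}k,\qquad b(n)=\max\{k-|n-k|,0\}.
\]
Then $1\le g\le k+1$, and $g(n)=1$ for $n=0$ and for $n\ge2k$. For $n<2k$, the event $Z_0^1=n$ means that $I_{-n}=1$ and that neuron $1$ does not spike in the next $n$ steps. Its probability lies between $(1-R/N)^n/N$ and $1/N$. So, for $N\ge C$,
\[
\frac1{2RN}\le\mu(x^1=n)\le\frac RN\qquad(0\le n<2k).
\]
It follows that $1\le\mu(f)\le1+2R$. Since $g(n)\ge k/4$ for at least $k$ values $n<2k$,
\[
\Ent_\mu(f)\ge\frac{k^2}{8RN}\log\frac k4-(1+2R)\log(1+2R)\ge c\log N
\]
for $N\ge C$. If $|n-n'|=1$, then
\[
\frac{(g(n')-g(n))^2}{g(n)}\le\frac{(2b(n)+1)^2}{k(k+b(n)^2)}\le\frac8k .
\]
Separating the spike of neuron $1$ from the others, and using \eqref{form}, we obtain
\begin{align*}
\mu\Big(\frac{\Gamma(f,f)}f\Big)&\le\frac{MR}{2N}\cdot2k\Big(k+\frac{8N}k\Big)\le9MR,\\
\cE(f,\log f)&\le\frac{MR}N\cdot2k\Big((k+1)\log(k+1)+\frac{8N}k\Big)\le CM\log N .
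\end{align*}
This proves \eqref{lsilow}. \qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{decay}.}\label{sec:main}
By \eqref{transfer} it suffices to show that $\Ent_\pi(f)\le C\,\cI(f)$. For $N\le C$ this follows from \eqref{lsipi} and $\cH\le\cI$, so we may assume that $N$ is large. By \eqref{split} and Proposition \ref{sym}, we only have to bound $\pi(\Psi(f,\bar f))$.

We reveal the first $L$ labels one by one, as in the martingale method of \cite{L-Y}. Let $\cG_r$ be generated by $\cU$ and $\sigma(1),\dots,\sigma(r)$, and let $f_r=\E[f(Z_0)|\cG_r]$. Then
\begin{equation}\label{two}
\pi\big(\Psi(f,\bar f)\big)=\sum_{r=1}^L\E\Ent(f_r|\cG_{r-1})+\E\Ent\big(f(Z_0)\,\big|\,\cG_L\big).
\end{equation}
Given $\cG_{r-1}$, the neuron $\sigma(r)$ is uniform among $N-r+1$ candidates. The map $\tau_{ij}$ carries the conditional law of $Z_0$ given $\sigma(r)=i$ to its conditional law given $\sigma(r)=j$. By the convexity of $\Upsilon$,
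\begin{equation}\label{labvar}
\E\Var\big(\sqrt{f_r}\,\big|\,\cG_{r-1}\big)\le\frac1{2(N-r+1)}\sum_{s>r}\E\big(u(Z_0)-u(\tau_{\sigma(r)\sigma(s)}Z_0)\big)^2 .
\end{equation}
For $r\le L\le N/2$ the right side is at most $V_r$. By (E3) and Lemma \ref{transp}, the sum in \eqref{two} is therefore at most
\[
CLN^{-1/3}\log N\;\cH(f)\le C\,\cH(f)\le C\,\cI(f).
\]

Given $\cG_L$, the ranks of the $N-L$ neurons outside $S$ are a uniform permutation. We apply (E4) with blocks of size $\ell$, noting that $\log(N-L)!/\log\ell!\le CN/\ell$, and then Lemma \ref{vacant}:
\begin{align*}
\E\Ent\big(f(Z_0)\,\big|\,\cG_L\big)&\le\frac{CN}\ell\binom{N-L}\ell^{-1}\sum_{|B|=\ell}\E\big[\one_{\{B\cap S=\emptyset\}}\Psi(f,f_B)(Z_0)\big]\\
&\le\frac{CN}\ell\cdot\frac\ell{N-L}\;\E\sum_{i\notin S}\Psi(f,f\circ\Delta_i)(Z_0)\le C\,\cI(f).
\end{align*}
This proves Theorem \ref{main}.

For $t>0$ the density $g_t=d(\nu P_t)/d\mu$ is positive, and
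\[
\frac d{dt}H(\nu P_t|\mu)=\mu(g_t\Ge\log g_t)=-\cE(g_t,\log g_t).
\]
Theorem \ref{main} and Gronwall's lemma give Corollary \ref{decay}. \qed

\section{Concentration and empirical approximation.}\label{sec:conc}

We derive Theorem \ref{emp} from a transportation-information inequality, following the scheme of \cite{Wu,GLWY}. Using Theorem \ref{lsi} would lose a factor $\log N$, so we return to the estimates \eqref{hell} and \eqref{labvar}.

\subsection{Proof of Theorem \ref{emp}.}
We may assume $\mu(F)=0$, so that $|F|\le N$. We first show that, for $f>0$ with $\mu(f)=1$,
\begin{equation}\label{TI}
|\mu(fF)|\le C\sqrt{N\,\cH(f)} .
\end{equation}
Let $W=\mu(\overline\varphi)F/\overline\varphi$. Then $\mu(fF)=\pi(fW)$, $\pi(W)=0$ and $\pi(f)\le R$. Moreover, $W$ is $(R+R^2)$-Lipschitz for the Hamming distance.

We expand $\pi(fW)$ along a filtration with two stages. First we reveal the sets $A_k$, $k\le0$, in increasing order of $k$, and then $\cU$. Revealing $\cU$ changes neither of the conditional expectations of $f(Z_0)$ and $W(Z_0)$. In the second stage we reveal the labels $\sigma(r)$, taking the ranks $r$ in an independent, uniformly random order that is known in advance.

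Let $f_q$ and $W_q$ be the martingales generated by $f(Z_0)$ and $W(Z_0)$. Let $s_q$ be the conditional mean of $\sqrt{f_q}$ given the preceding $\sigma$-field, and put $\kappa_q=\E(\sqrt{f_q}-s_q)^2$. In the first stage, \eqref{hell} applied to $\bar f$ gives $\sum_q\sqrt{\kappa_q}\le C\sqrt{N\cH(f)}$. In the second stage, \eqref{labvar} holds for any order of the ranks. Averaging it over the order and using Lemma \ref{transp} gives $\kappa_q\le C\cH(f)/N$ for each of the $N$ steps. So the same bound on $\sum_q\sqrt{\kappa_q}$ holds there.

Next we check that $|W_q-W_{q-1}|\le C$. In the second stage this holds because a transposition changes at most two coordinates. For the first stage, let $\overline W$ be the symmetrization of $W$, which is again $(R+R^2)$-Lipschitz. Run the recursion \eqref{rec} from the terminal values $F_0(A)=\overline W([A]_0)$ and $G_0(Y)=F_0(A_Y)$, where $A_Y\in\mathcal A_0$ is any set containing $Y$. Then $|F_0(A)-G_0(A-a)|\le R+R^2$. The identities \eqref{pair} hold for any terminal values, so this bound persists for all $k<0$. As $A^a-b=A^b-a$, we get $|F_k(A^a)-F_k(A^b)|\le2(R+R^2)$, as required.

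By the orthogonality of martingale increments and the Cauchy--Schwarz inequality,
\[
|\pi(fW)|=\Big|\sum_q\E\big[(f_q-s_q^2)(W_q-W_{q-1})\big]\Big|\le C\sum_q\sqrt{\kappa_q\,\pi(f)}\le C\sqrt{N\,\cH(f)} .
\]
This proves \eqref{TI}.

By \eqref{TI} and \eqref{transfer}, for $\lambda\in\R$ and $u>0$ with $\mu(u^2)=1$,
\[
\mu\big(u(\Ge+\lambda F)u\big)=\lambda\mu(u^2F)-\mu\big(\Gamma(u,u)\big)\le\frac{C\lambda^2N}\delta .
\]
This extends to all real $u$ with $\mu(u^2)=1$, by continuity and because $\Gamma(|u|,|u|)\le\Gamma(u,u)$. Hence $e^{T(\Ge+\lambda F)}$ has norm at most $e^{C\lambda^2NT/\delta}$ on $L^2(\mu)$. The Feynman--Kac formula gives
\[
\E_\nu\exp\Big(\lambda\int_0^TF(X_t)\,dt\Big)\le\Big\|\frac{d\nu}{d\mu}\Big\|_{L^2(\mu)}e^{C\lambda^2NT/\delta}.
\]
Markov's inequality with $\lambda=\pm\delta r/(2C)$ completes the proof. \qed

\subsection{Proof of Proposition \ref{conc}.}
We use the Herbst argument (see \cite{BLM}). Since $e^d-1-d\le d^2$ for $|d|\le1$, Theorem \ref{main} and \eqref{form} give
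\[
\Ent_\mu(e^{\lambda F})\le Cv\lambda^2\mu(e^{\lambda F})\qquad(0<\lambda\le1/b).
\]
This says that the derivative of $\lambda^{-1}\log\mu(e^{\lambda F})$ is at most $Cv$. Integrating, $\log\mu(e^{\lambda(F-\mu(F))})\le Cv\lambda^2$ in the same range. Apply Markov's inequality with $\lambda=\min\{r/(2Cv),1/b\}$, and repeat the argument for $-F$. \qed

\end{document}
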